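# A BLACK-BOX ALGORITHM FOR LINEAR MATROID PARITY WITH HIDDEN PAIRS

Claude

*Autonomous unpublished manuscript*

Linear matroid parity asks for the largest rank in a space spanned by given alternating matrices of rank two. This paper treats the case where these matrices are hidden and the space can only be evaluated. We construct an explicit set of $2^{O(\log^6 mn)}$ points $x$. It contains a point of maximum rank for $A_0+\sum_{i=1}^m x_iA_i$ whenever the $A_i$ are alternating of order $n$ and the span of $A_1,\dots,A_m$ has some basis of rank-two matrices. For an arbitrary space of alternating matrices, the set attains at least the rank reachable by the rank-two members of the space. Any field can be used, small ones being extended. Consequences are quasi-polynomial hitting sets for the affine orbits of read-once Pfaffians and determinants, and a quasi-NC algorithm for the optimum value of the parity problem with hidden pairs over the rationals or a fixed finite field.

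## 1. Introduction

Represent a pair of vectors $a,b\in F^n$ by the alternating matrix $a\wedge b=ab^T-ba^T$, and call such a matrix a *line*. A set of pairs is a *matching* if all its vectors are linearly independent. The *linear matroid parity problem* asks for a largest matching among given pairs. Lovász [15, 18] showed that twice the optimum is the rank of a generic combination of the lines. He also gave a polynomial algorithm [17]. Gabow and Stallmann [7] gave an efficient one based on blossoms and transforms, which Hamada and Iwata [13] have recently accelerated.

The optimum depends only on the space that the lines span, and a random member of this space reveals it. The algorithms above need much more. They must be given the pairs, and each augmentation depends on the previous one. This paper shows that one quasi-polynomial list of points replaces the random choice, for every instance and every basis of the space.

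**Theorem 1.1.** *Let $m,n\ge2$, and let $F$ be a field with more than $n(18mn)^2$ elements. There is an explicit set $\mathcal H\subseteq F^m$ of size $2^{O(\log^4n\,\log^2mn)}$ with the following property. Let $A_0,\dots,A_m$ be alternating $n\times n$ matrices over an extension of $F$, and let $\omega_1,\dots,\omega_k$ be any lines in the span of $A_1,\dots,A_m$. Then some $x\in\mathcal H$ satisfies*
$$\operatorname{rank}\Big(A_0+\sum x_iA_i\Big)\ \ge\ \operatorname{rank}\Big(A_0+\sum z_j\omega_j\Big),$$
*where the $z_j$ are indeterminates. If the lines span the same space as $A_1,\dots,A_m$, then $x$ is a point of maximum rank.*

The $A_i$ may have any rank, and the lines may exist only over an extension field. The theorem connects with three bodies of earlier work.

*Parallel algorithms.* Bipartite matching [5], linear matroid intersection [10] and graph matching [22] are in quasi-NC. Gurjar, Oki and Raj [9] added fractional linear matroid parity and left the integral problem open. These results isolate a solution by weighting the given edges or pairs, so they depend on the basis. Chatterjee et al. [3] have put bipartite matching, linear matroid intersection and noncommutative rank in NC. For lines, noncommutative rank gives the fractional optimum (see [9]).

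*Hidden generators.* Gurvits [12] and Ivanyos, Karpinski, Qiao and Santha [14] gave polynomial algorithms for spaces spanned by unknown matrices of rank one. This is the hidden form of matroid intersection. Their algorithms read the matrices and are sequential.

*Orbits.* A *hitting set* for a class of polynomials contains a non-root of each nonzero member. Medini and Shpilka [19], Saha and Thankey [21], and Bhargava and Ghosh [1] constructed hitting sets that survive invertible affine changes of variables. Their classes include read-once formulas and read-once oblivious branching programs of small width. Theorem 1.1 gives such sets for all read-once determinants and Pfaffians. This includes iterated matrix multiplication of any width (Corollary 5.1).

The result has limits. The algorithm returns a matrix of maximum rank, and hence the size of a maximum matching, but not the matching itself. It does not treat weights. In the special cases above with known generators, the earlier bounds are smaller.

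The proof borrows several ideas. Transforms come from [7], and the upper bound on rank is Lovász's [16]. Improving an evaluation by small perturbations goes back to Geelen [8] and, for general matrix spaces, to Bläser, Jindal and Pandey [2]. The count of zeros in Lemma 4.1 adapts the folded Wronskian argument of Guruswami and Kopparty [11], which also underlies [3].

Section 2 develops blossoms for an alternating matrix. Section 3 gives the algorithm, Section 4 its correctness, and Section 5 its cost and consequences. We end this section with conventions.

Sets of lines are indexed families, so repetitions and zero matrices are allowed. For an alternating matrix $A$ and a set $Y$ of lines,
$$A[Y]=A+\sum_{\omega\in Y}z_\omega\omega,$$
where the $z_\omega$ are new indeterminates. Ranks are taken over fields of rational functions, so specializing an indeterminate never increases a rank. For a polynomial matrix $P(y)$, $\operatorname{rank}P$ means the rank at indeterminate $y$.

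For a matrix $T$ over $K[\tau]$, where $K$ is a field, $\operatorname{rk}_3T$ is the $K$-dimension of the image of $T$ over the ring $K[\tau]/(\tau^3)$. This function is subadditive, and additive on direct sums. It does not increase when $T$ is multiplied by another matrix. For constant $T$ it equals $3\operatorname{rank}T$.

## 2. Blossoms

This section studies a matrix whose rank cannot be raised by one or two lines. The lines then fall into blossoms. The main result, Theorem 2.1, compares the blossoms with a second partition of the lines.

Let $A$ be an alternating matrix over a field $K$, with column space $S$. Let the columns of $Z$ be a basis of $\ker A$, so that $S=\ker Z^T$. Form $A^-$ by inverting a largest nonsingular principal submatrix of $A$ and padding with zeros. Then $AA^-A=A$, and
$$\beta(x,y)=x^TA^-y\qquad(x,y\in S)$$
is a nondegenerate alternating form. In any basis of $S$, the matrix of $A$ is the inverse of the Gram matrix of $\beta$. Orthogonality refers to $\beta$.

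For a subspace $N\subseteq S$ with quotient map $\pi$, write $X/N=\pi X\pi^T$. Every square matrix $X$ satisfies $\operatorname{rank}X\le\operatorname{rank}X/N+2\dim N$. Complementary principal submatrices of inverse matrices have equal nullity, so
$$\operatorname{rank}A/N=\operatorname{rank}A-2\dim N+\operatorname{rank}\beta|_N.\tag{1}$$
If $\beta|_N$ is nondegenerate, the form of $A/N$ is $\beta$ on $N^\perp\cong S/N$. We denote it by $\beta_N$.

**Definition 2.1.** Suppose a line is written as $p\wedge v$ with $p\in S$. Its *port* is $p$ and its *direction* is $w=Z^Tv$. Two lines with nonzero directions are *adjacent* if their ports are not orthogonal.

A *blossom* is a nonempty set $C$ of lines that have the same nonzero direction and are connected under adjacency. If $p\wedge v$ and $p'\wedge v'$ are adjacent lines of $C$, the vector $v-v'\in S$ is a *transform* of $C$. The ports and transforms of $C$ span the space $H_C$. Disjoint blossoms are *separated* if ports of different blossoms are orthogonal.

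**Definition 2.2.** $A$ is *tight* for a set $M$ of lines if $\operatorname{rank}A[Y]=\operatorname{rank}A$ for all $Y\subseteq M$ with $|Y|\le2$.

**Lemma 2.1.** *If $A$ is tight for $M$, every line of $M$ can be written with a port, and adjacent lines have parallel directions.*

**Proof.** Let $X=z\omega+z'\omega'$. The Schur complement
$$Z^T(X-XA^-X+\cdots)Z$$
has rank $\operatorname{rank}(A+X)-\operatorname{rank}A=0$. If $\omega=a\wedge b$, the coefficient of $z$ is $Z^Ta\wedge Z^Tb$. Hence a nontrivial combination of $a$ and $b$ lies in $S$, and $\omega$ has a port. Now $\omega Z=pw^T$ and $Z^T\omega=-wp^T$. So the coefficient of $zz'$ is $\beta(p,p')\,w\wedge w'$. ∎

After rescaling, the components of the adjacency graph are therefore separated blossoms. We call them the *blossoms of $A$*. Lines of direction zero belong to no blossom.

The next lemma is the easy half of Lovász's duality theorem [16], in the form we need.

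**Lemma 2.2.** *If $Y$ is a union of blossoms whose spaces $H_C$ are mutually orthogonal, then $\operatorname{rank}A[Y]=\operatorname{rank}A$.*

**Proof.** Write each $H_C$ as the direct sum of its radical and a nondegenerate space $H'_C$. Let $N$ be the sum of the radicals, and let $S'$ be the orthogonal complement of $\bigoplus H'_C$ in $S$. Then $N\subseteq S'$ and $\beta|_N=0$. The orthogonal decomposition of $S$ splits $A$ as $A'+\sum A_C$, with column spaces $S'$ and $H'_C$.

By (1), $A'/N$ has rank $\dim S'-2\dim N$. Take one line $p\wedge v$ of $C$. By connectivity, the columns of all lines of $C$ lie in $H_C+\langle v\rangle$. So $A_C[C]/N$ has rank at most $\dim H'_C+1$. Its rank and $\dim H'_C$ are both even, so its rank is at most $\dim H'_C$. Summing gives $\operatorname{rank}A[Y]/N\le\operatorname{rank}A-2\dim N$. ∎

Ports change when $A$ changes. To compare the blossoms of two matrices, we express adjacency through a matrix that does not mention ports. For $Q,Q'\subseteq M$ let $X,X'$ be the sums of their lines, and put
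$$J(A)=\begin{pmatrix}A&X&0\\0&A&X'\\0&0&A\end{pmatrix}.$$
Pivot on the nonsingular part of each diagonal block. This reduces $J(A)$, apart from zero rows and columns, to the direct sum of an identity of order $3\operatorname{rank}A$ and
$$\begin{pmatrix}Z^TXZ&E\\0&Z^TX'Z\end{pmatrix},\qquad E=-Z^TXA^-X'Z.\tag{2}$$
The reduction is also valid when $X,X'$ have entries in $K[\tau]/(\tau^3)$. If the lines have ports, the diagonal blocks of (2) vanish and
$$E=\sum_{\omega\in Q,\ \omega'\in Q'}\beta(p_\omega,p_{\omega'})\,w_\omega w_{\omega'}^T.\tag{3}$$

**Definition 2.3.** Let $\mathcal P$ be a partition of $M$. A *test* for $\mathcal P$ is a pair $Q,Q'$ such that any $\omega\in Q$ and $\omega'\in Q'$ are the same line or lie in different classes. The *excess* of $A$ for $\mathcal P$ is the maximum of
$$\operatorname{rk}_3J(A+\tau D)-9\operatorname{rank}A$$
over all tests and all sums $D$ of subsets of $M$.

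The perturbation $D$ moves a port toward a transform. This lets the excess detect transforms as well as ports.

**Lemma 2.3.** *Let $C_1,\dots,C_k$ be separated blossoms contained in distinct classes of $\mathcal P$. For each $i$ choose a port or a transform $x_i$ of $C_i$. Let $I,I'$ be sets of indices, each having linearly independent directions, with $x_j$ a transform for all $j\in I'$. Suppose that either*

(a) *$x_i$ is a port for all $i\in I$; or*

(b) *every $x_i$ is a transform, and the ports of $C_i$ are orthogonal to $H_{C_j}$ whenever $i\ne j$.*

*Then the rank of $(\beta(x_i,x_j))_{i\in I,\,j\in I'}$ is at most the excess of $A$.*

**Proof.** If $x_i$ is a port, let $\omega_i=p_i\wedge v_i$ be its line and put $s_i=p_i$. If $x_i=v_i-v_i'$ is the transform of $\omega_i=p_i\wedge v_i$ and $\omega'_i=p'_i\wedge v'_i$, put
$$c_i=\beta(p_i,p'_i)\neq0,\qquad\alpha_i=1-\tau\beta(x_i,p'_i),\qquad s_i=\alpha_ip_i+\tau c_ix_i.$$
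Use the test $Q=\{\omega_i\mid i\in I\}$, $Q'=\{\omega_j\mid j\in I'\}$, and let $D=\sum\omega'_j$.

Work modulo $\tau^3$, and define the invertible matrix $\varphi=1+\tau\sum v'_j(A^-p'_j)^T$. The $p_j'$ are mutually orthogonal, so $\varphi A\varphi^T=A+\tau D$. Hence $J(A+\tau D)$ is equivalent to the matrix obtained from $J(A)$ by replacing each $\omega_i$ with $\hat\omega_i=\varphi^{-1}\omega_i\varphi^{-T}$.

For $s\in S$ we have $\varphi s=s+\tau\sum\beta(s,p'_j)v'_j$. Thus $\varphi s_i=p_i$ when $x_i$ is a port. When $x_i$ is a transform, $\beta(s_i,p_i')=c_i$, and so
$$\varphi s_i=\alpha_ip_i+\tau c_iv_i+\tau^2c_i\sum_{j\ne i}\beta(x_i,p'_j)v'_j.$$
The last sum vanishes in case (b). Let $e=1$ in case (a) and $e=2$ in case (b). Then $\hat\omega_i\equiv s_i\wedge\hat v_i\pmod{\tau^{e+1}}$ for some $\hat v_i\equiv v_i\pmod\tau$.

For $i\in I$ and $j\in I'$, the value $\beta(s_i,s_j)$ is $\tau c_j\beta(x_i,x_j)$ in case (a) and $\tau^2c_ic_j\beta(x_i,x_j)$ in case (b). By (3), the block $E$ is congruent to $\tau^eE_0$ modulo $\tau^{e+1}$, for a constant matrix $E_0$. Since the directions are independent, $E_0$ has the same rank as the matrix of the lemma. Finally, by (2) the excess is at least $\operatorname{rk}_3E\ge\operatorname{rank}E_0$. ∎

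**Theorem 2.1.** *Let $A$ be tight for $M$ and have excess at most $\sigma$ for $\mathcal P$. There are sets $Y_1,Y_2\subseteq M$ with*
$$\operatorname{rank}A[Y_i]\le\operatorname{rank}A+80\sigma\qquad(i=1,2)$$
*such that every other line lies in a blossom $C$ of $A$ and in a class of $\mathcal P$ of size at least $2|C|$.*

**Proof.** Call a blossom *split* if it meets more than one class. Let $U$ be the span of the directions of the split blossoms. Choose split blossoms whose directions form a basis of $U$. In each, choose two adjacent lines from different classes. Some two-coloring of the classes separates at least half of these pairs. The two color classes of the separated pairs form a test in which (3) has rank at least $\frac12\dim U$. Taking $D=0$ gives $\frac32\dim U\le\sigma$.

Every blossom with direction outside $U$ lies in one class. *Select* a largest such blossom in each class that has one. We now enlarge $U$ and build a subspace $N$, initially zero, on which $\beta$ is nondegenerate. A selected blossom *survives* as long as its direction is outside $U$.

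A *pivot* takes vectors $x\in H_C$ and $x'\in H_{C'}$ with $\beta_N(x,x')\ne0$, where $C,C'$ are distinct survivors. It adds $x,x'$ to $N$ and adds the directions of $C,C'$ to $U$. The form on $N$ remains nondegenerate, and $\beta_N(y,y')$ changes by
$$\frac{\beta_N(y,x)\beta_N(x',y')-\beta_N(y,x')\beta_N(x,y')}{\beta_N(x,x')}.\tag{4}$$
In a sequence of pivots all blossoms used are distinct. The blossoms $C$ have independent directions, and so do the blossoms $C'$. Since $N\subseteq S$, passing to $A/N$ does not affect directions.

First pivot as long as possible with $x$ a port and $x'$ a transform. By (4), the values of the form on pairs of surviving ports never change. So the survivors remain separated blossoms for $A/N$. Suppose there are $k_1$ pivots. Their $2k_1$ vectors have a nonsingular Gram matrix, and the $k_1$ ports are mutually orthogonal. Hence the block of ports against transforms is nonsingular. Lemma 2.3(a) gives $k_1\le\sigma$.

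Let $A'=A/N$ at this point. In $A'$ the ports of each survivor are orthogonal to the spaces $H_C$ of the others. Passing to a quotient does not increase $\operatorname{rk}_3J$, and $\operatorname{rank}A'=\operatorname{rank}A-2k_1$ by (1). So $A'$ has excess at most $\sigma+18k_1\le19\sigma$.

Next pivot as long as possible with two transforms. Surviving ports are orthogonal to both pivot vectors, so by (4) no value involving a surviving port changes. Suppose there are $k_2$ such pivots. Their Gram matrix for $A'$ is nonsingular of order $2k_2$, so one of its four blocks has rank at least $k_2/2$. Lemma 2.3(b) for $A'$ gives $k_2\le38\sigma$. Thus $\dim N\le78\sigma$ and $\dim U\le79\sigma$.

Let $Y_1$ consist of the lines with direction in $U$, including direction zero. The columns of $A[Y_1]$ lie in $\{v\mid Z^Tv\in U\}$, a space of dimension $\operatorname{rank}A+\dim U$.

Let $Y_2$ be the union of the survivors. Their spaces are now mutually orthogonal for $A/N$. By Lemma 2.2 and (1),
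$$\operatorname{rank}A[Y_2]\le\operatorname{rank}A/N+2\dim N=\operatorname{rank}A+\dim N.$$

Any other line is in an unselected blossom $C$ with direction outside $U$. Its class contains $C$ and also a selected blossom at least as large. ∎

## 3. The algorithm

This section describes the set $\mathcal H$, first informally and then in detail.

Write $B(x)=\sum_{i\ge1}x_iA_i$. The algorithm adds independent generic points of one fixed curve to $x$. A *round* consists of logarithmically many such points. One round achieves a constant fraction of the increase in rank that is visible to second order. This holds for every matrix that depends linearly on $x$, and in particular for the matrices $J$ of Section 2.

Long augmenting paths are invisible to second order. We handle them by induction on the number of hidden lines. The inductive hypothesis yields a matrix that is made nonsingular by *every* subset containing a $1/O(\log n)$ fraction of the lines. Suppose further rounds barely raise its rank. Then the sets $Y_1,Y_2$ of Theorem 2.1 must be small, so in each round almost every line sees its blossom double in size. This can last for only $\log_2n$ rounds.

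Hidden lines and blossoms occur only in the analysis. The choice of points does not depend on the input matrices.

Let $\gamma$ be an indeterminate. For $1\le i\le m$ define
$$q_i(s)=\prod_{j=0}^{18n-1}\big(s-\gamma^{18n(i-1)+j}\big),\qquad g_i(s)=\prod_{j\ne i}q_j(s),$$
and let $g=(g_1,\dots,g_m)$. At a root of $q_i$, the vector $g(s)$ is a nonzero multiple of the $i$th unit vector. Set
$$\lambda=5\big(1+\lceil\log_{4/3}3mn\rceil\big),\qquad h=\lfloor\log_2n\rfloor+1.$$

**Definition 3.1.** A *step* is a vector $t\,g(s)$, where $s,t$ are new indeterminates. The following are sums of independent steps.

(i) A *half-round* has $\lambda$ steps, and a *round* has two half-rounds.

(ii) A *phase* has $h+1$ rounds.

(iii) A *stage* has $\lceil10^8\ln n\rceil+1$ phases.

(iv) The *generator* $\Gamma$ has $\lceil2h\ln n\rceil+1$ stages.

No attempt is made to optimize the constants. The coordinates of $\Gamma$ are polynomials with integer coefficients, so one generator serves for all fields.

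> **Input:** $m$, $n$, and a way to evaluate $A_0+B(x)$.
>
> fix a set $\Omega\subseteq F$ of $n(18mn)^2+1$ elements
>
> let $\mathcal H$ be the set of values of $\Gamma$ as $\gamma$ and all the indeterminates $s,t$ range over $\Omega$
>
> **for** all $x\in\mathcal H$ **in parallel do** compute the rank of $A_0+B(x)$
>
> **return** a point of largest rank

*Fig. 3.1. The algorithm*

## 4. Correctness

This section shows that $\Gamma$ reaches the rank promised in Theorem 1.1. Lemmas 4.1–4.4 describe the effect of a round on arbitrary matrices. Lemma 4.5 combines them with blossoms, and Theorem 4.1 carries out the induction.

Throughout, $K$ is a field containing $\gamma$. Coefficients lie in $K$, and the indeterminates of new steps are independent over $K$. In the first four lemmas, matrices have at most $3n$ rows and at most $3n$ columns. We state these lemmas together and then prove them.

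**Lemma 4.1.** *If $L(y)=\sum y_iB_i$, then $\operatorname{rank}L\le\lambda\operatorname{rank}L(g(s))$.*

**Lemma 4.2.** *If $L(y)=\sum y_iB_i$ and $G$ is a half-round, then $\operatorname{rank}L\le3\operatorname{rank}L(G)$.*

**Lemma 4.3.** *If $P(y)$ is a matrix of quadratic forms and $G$ is a round, then $\operatorname{rank}P\le219\operatorname{rank}P(G)$.*

**Lemma 4.4.** *Let $T$ be a constant matrix, $L(y)=\sum y_iB_i$, and $G$ a round. Let $\rho=\operatorname{rank}(T+L(G))-\operatorname{rank}T$. Then for every $y\in K^m$,*
$$\operatorname{rk}_3(T+\tau L(y))\le3\operatorname{rank}T+500\rho.$$

The first proof uses minimal bases [6]. The *degree* of a subspace of $K(s)^a$ is the largest degree of its Plücker coordinates, when these are scaled to be polynomials with no common factor. A subspace and its annihilator have the same degree. Every subspace has a basis of polynomial vectors whose degrees sum to its degree.

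**Proof of Lemma 4.1.** Let $\rho=\operatorname{rank}L(g(s))$ and $b=\sum\operatorname{rank}B_i$. If $\rho=0$, evaluating at the roots of the $q_i$ shows $L=0$. Assume $\rho>0$.

A minor of $L(y)$ has degree at most $\operatorname{rank}B_i$ in $y_i$. Multiply the $\rho\times\rho$ minors of $\sum B_i/q_i$ by $\prod q_i^{\operatorname{rank}B_i}$. The results are polynomials of degree at most $18nb$. They form a matrix $c\,\pi\pi'^T$ of rank one, where $\pi,\pi'$ are the scaled Plücker vectors of the column space and the row space. Neither vector has a common factor, so $c$ is a polynomial. Hence one of the two spaces has degree $\delta\le9nb$. By symmetry assume it is the column space.

Let $L$ have $a$ rows. The left kernel of $L(g(s))$ has a basis of $a-\rho$ polynomial vectors with total degree $\delta$. Put $\theta=\delta/4\rho$ and discard the vectors of degree greater than $\theta$. If $u$ vectors are discarded, then $u\le4\rho$, and the remaining ones have total degree at most $\delta-u\theta$.

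Let $V_j$ be the $K(s)$-span of the vectors $f(\gamma^is)$, where $f$ is a remaining vector and $0\le i\le j$. The chain $V_0\subseteq V_1\subseteq\cdots$ stops growing at its first equality. So $V_{3n}$ is invariant under $s\mapsto\gamma s$. Since $\gamma$ has infinite order, the fixed field of this automorphism is $K$. Therefore the reduced echelon basis of $V_{3n}$ is a constant matrix $W$. It has at least $a-5\rho$ rows.

Extend the remaining vectors to a basis of $V_{3n}$ by at most $\rho+u$ of their shifts. The total degree of this basis is at most
$$\delta-u\theta+(\rho+u)\theta=5\delta/4.$$
Write the basis as $\Xi(s)W$. Then $\Xi$ is a nonsingular polynomial matrix with $\deg\det\Xi\le5\delta/4$.

Let $\alpha$ be one of the first $15n$ roots of $q_i$. Then $\alpha,\gamma\alpha,\dots,\gamma^{3n}\alpha$ are all roots of $q_i$, so $\Xi(\alpha)WB_i=0$. Thus $\det\Xi$ vanishes at $\alpha$ to order at least $\operatorname{rank}WB_i$. Counting zeros gives $15n\sum\operatorname{rank}WB_i\le45nb/4$, that is,
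$$\sum\operatorname{rank}WB_i\le3b/4.$$

Replacing $L$ by $WL$ lowers $\operatorname{rank}L$ by at most $5\rho$ and does not raise $\rho$. Initially $b\le3mn$. So at most $\lambda/5$ replacements, each on the left or on the right, reduce $L$ to zero. ∎

**Proof of Lemma 4.2.** Let $\rho=\operatorname{rank}L(G)$. Some step $t\,g(s)$ of $G$ raises the rank by at most $\rho/\lambda$. Let $G'$ be the sum of the earlier steps, and adjoin their indeterminates to $K$. Choose bases in which $L(G')$ is the direct sum of an identity and a zero block. Let $L_{22}$ be the part of $L$ in the position of the zero block.

The Schur complement after the step is $tL_{22}(g(s))+O(t^2)$. So $\operatorname{rank}L_{22}(g(s))\le\rho/\lambda$, and Lemma 4.1 gives $\operatorname{rank}L_{22}\le\rho$. The block $L_{22}$ omits at most $\rho$ rows and $\rho$ columns of $L$. ∎

**Proof of Lemma 4.3.** We may assume $K$ is algebraically closed. Let $\rho=\operatorname{rank}P(G)$, and let $G_1,G_2$ be the half-rounds of $G$. Define the bilinear matrix
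$$\Phi(y,y')=P(y+y')-P(y)-P(y').$$
By specialization $\operatorname{rank}\Phi(G_1,G_2)\le3\rho$. Applying Lemma 4.2 to each argument in turn gives $\delta:=\operatorname{rank}\Phi\le27\rho$. If the characteristic is not two, then $P(y)=\Phi(y,y)/2$ and we are done.

Assume the characteristic is two. We expand around a point of maximum rank, in the manner of [4]. Choose $y_0,y_0'$ and bases so that $\Phi(y_0,y'_0)=I_\delta\oplus0$. The Schur complement of $\Phi(y_0+y,y'_0+y')$ vanishes identically. Its part that is bilinear in $y,y'$ gives
$$\Phi_{22}(y,y')=\Phi_{21}(y,y'_0)\Phi_{12}(y_0,y')+\Phi_{21}(y_0,y')\Phi_{12}(y,y'_0).$$
Abbreviate the right side as $a(y)b(y')+a'(y')b'(y)$. Since $\Phi(y,y')=\Phi(y',y)$, the matrix
$$\Psi(y,y')=a(y)b(y')-a'(y)b'(y')$$
is unchanged when $y$ and $y'$ are exchanged. It has the form $\xi(y)\eta(y')$, with $\xi,\eta$ linear and inner dimension $2\delta$.

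We claim that such a matrix becomes zero after constant changes of basis and deletion of rows and columns, their total number being at most the inner dimension. If $\Psi\ne0$, choose $y_1$ with $\xi(y_1),\eta(y_1)$ not both zero. Transposing if necessary, assume $\operatorname{rank}\xi(y_1)\le\operatorname{rank}\eta(y_1)=u$. Delete at most $u$ rows to make $\xi(y_1)=0$. Then $\xi(y)\eta(y_1)=\xi(y_1)\eta(y)=0$ for all $y$. So we may factor the column space of $\eta(y_1)$ out of the inner space. This lowers the inner dimension by $u$, and the claim follows by induction.

Thus deleting at most $4\delta$ rows and columns in all turns $P$ into a matrix $P'$ whose polarization is $a(y)b(y')+a(y')b(y)$. Consequently
$$P'(y)=a(y)b(y)+\sum y_i^2B_i$$
for constant matrices $B_i$. The first term has rank at most $\delta$, so the second has rank at most $\rho+\delta$ at $G$. The second term is the entrywise square of a linear matrix, and entrywise squaring preserves rank. By Lemma 4.2 its rank at indeterminate $y$ is at most $3(\rho+\delta)$. Hence $\operatorname{rank}P\le3\rho+8\delta\le219\rho$. ∎

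**Proof of Lemma 4.4.** Choose bases with $T=I\oplus0$. Expand the Schur complement of $T+L(y)$ into homogeneous parts $\Sigma_1(y)+\Sigma_2(y)+\cdots$.

Replacing $G$ by $\tau G$ only rescales the indeterminates $t$. So the power series matrix $\Sigma_1(G)+\tau\Sigma_2(G)+\cdots$ has rank $\rho$. By the Smith normal form, its image has dimension at most $\rho$ modulo $\tau$ and at most $2\rho$ modulo $\tau^2$. Hence $\operatorname{rank}\Sigma_1(G)\le\rho$ and $\operatorname{rank}\Sigma_2(G)\le2\rho$.

Lemmas 4.2 and 4.3 give $\operatorname{rank}\Sigma_1\le3\rho$ and $\operatorname{rank}\Sigma_2\le438\rho$. Finally
$$\operatorname{rk}_3(T+\tau L(y))\le3\operatorname{rank}T+2\operatorname{rank}\Sigma_1+\operatorname{rank}\Sigma_2.\qquad∎$$

We return to alternating matrices, now of order at most $n$. Recall that $B(x)=\sum x_iA_i$. Let $M$ be a set of lines in the $K$-span of $A_1,\dots,A_m$.

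**Definition 4.1.** $A$ is *robust* for $M$ if $A[Y]$ is nonsingular for every $Y\subseteq M$ with $|Y|\ge|M|/2h$.

By specialization, a robust matrix stays robust when further steps or generic multiples of lines are added to it.

**Lemma 4.5.** *Let $1\le|M|\le n$, and let $A$ be robust for $M$ with nullity $d$. If $G$ is a phase, then*
$$\operatorname{rank}(A+B(G))\ge\operatorname{rank}A+10^{-8}d.$$

**Proof.** For $0\le j\le h+1$, let $R_j$ be the matrix after $j$ rounds of the phase. Put $r=\operatorname{rank}A$, $\rho=\operatorname{rank}R_{h+1}-r$ and $c=500$.

First we make $R_j$ tight, for each $j\le h$. Start with $M_j=\emptyset$. While $R_j[M_j]$ is not tight for $M$, add to $M_j$ one or two lines that raise the rank. Write the resulting matrix as $\hat R_j=R_j+X_j$, and put $e_j=\operatorname{rank}\hat R_j-\operatorname{rank}R_j$. Each addition raises the rank by at least two, so $e_j\ge|M_j|$.

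The pencil $R_j+\tau X_j$ has the same rank as $\hat R_j$. Its minors have degree at most $\operatorname{rank}X_j\le2|M_j|$ in $\tau$. So the exponents of $\tau$ in its Smith form sum to at most $2|M_j|$, and
$$\operatorname{rk}_3(R_j+\tau X_j)\ge3\operatorname{rank}\hat R_j-2|M_j|\ge3\operatorname{rank}R_j+e_j.$$
Apply Lemma 4.4 to round $j+1$, over a field containing the indeterminates of $R_j$ and $X_j$. It gives
$$|M_j|\le e_j\le c\rho,\qquad\operatorname{rank}\hat R_j\le r+(c+1)\rho.\tag{5}$$

Let $\mathcal P_j$ be the partition of $M$ into the blossoms of $\hat R_j$ and one-element classes for the remaining lines. Next we bound the excess of $\hat R_j$ for $\mathcal P_{j+1}$, where $j<h$.

Take any test for $\mathcal P_{j+1}$. For $\hat R_{j+1}$ every term of (3) vanishes. Therefore
$$3r\le\operatorname{rank}J(R_j)\le\operatorname{rank}J(R_{j+1})\le\operatorname{rank}J(\hat R_{j+1})=3\operatorname{rank}\hat R_{j+1}\le3r+3(c+1)\rho.$$
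Apply Lemma 4.4 with $T=J(R_j)$ and $L=B\oplus B\oplus B$. Every sum $D$ of lines has the form $B(y)$, so
$$\operatorname{rk}_3J(R_j+\tau D)\le9r+3c(c+1)\rho.$$
Replacing $R_j$ by $\hat R_j$ adds a matrix that is free of $\tau$ and has rank at most $6|M_j|$. By (5) this raises the left side by at most $18c\rho$. So the excess is at most $\sigma=4c^2\rho$.

Now suppose $10^8\rho<d$. For each $j<h$, Theorem 2.1 applied to $\hat R_j$ and $\mathcal P_{j+1}$ gives two sets $Y$ with
$$\operatorname{rank}\hat R_j[Y]\le r+(c+1)\rho+320c^2\rho\le r+10^8\rho<r+d.$$
These matrices are singular. Since $\hat R_j$ is robust, both sets have fewer than $|M|/2h$ lines. Hence some line avoids all $2h$ sets. For every $j<h$, its class in $\mathcal P_{j+1}$ is at least twice as large as its class in $\mathcal P_j$. So $|M|\ge2^h>n$, a contradiction. ∎

**Corollary 4.1.** *Under the hypotheses of Lemma 4.5, $A+B(G)$ is nonsingular when $G$ is a stage.*

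**Proof.** Each phase preserves robustness and multiplies the nullity by at most $1-10^{-8}$. After more than $10^8\ln n$ phases the nullity is less than one. ∎

**Theorem 4.1.** *For every alternating $A$ and every finite set $M$ of lines in the span of $A_1,\dots,A_m$,*
$$\operatorname{rank}(A+B(\Gamma))\ge\operatorname{rank}A[M].$$

**Proof.** Restrict all matrices to the rows and columns of a largest nonsingular principal submatrix of $A[M]$. Lines remain lines, so we may assume $A[M]$ is nonsingular. Keep only the lines that occur in one monomial of its determinant. Then $|M|\le n$.

Let $\mu=(1-1/2h)^{-1}$. We prove the following by induction on $k$, for all fields $K$ and all $A,M$ with $|M|\le n$:

*If $A[M]$ is nonsingular, $|M|<\mu^k$, and $G$ is a sum of $k$ stages, then $A+B(G)$ is nonsingular.*

This is clear when $M$ is empty, which covers $k=0$. Otherwise let $G'$ be the sum of the first $k-1$ stages. Take any $Y\subseteq M$ with $|Y|\ge|M|/2h$. Then $|M-Y|<\mu^{k-1}$. Adjoin the indeterminates of $A[Y]$ to $K$, and apply the inductive hypothesis to the matrix $A[Y]$ and the set $M-Y$. It shows that
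$$A[Y]+B(G')=(A+B(G'))[Y]$$
is nonsingular. The same $G'$ serves for every $Y$, so $A+B(G')$ is robust for $M$. Corollary 4.1, applied to the last stage, completes the induction.

The generator has $k>2h\ln n$ stages, and so $\mu^k>n$. ∎

## 5. Efficiency

This section counts the points of $\mathcal H$, completes the proof of Theorem 1.1, and derives the applications.

A round has $O(\log mn)$ steps, a phase has $O(\log n)$ rounds, a stage has $O(\log n)$ phases, and there are $O(\log^2n)$ stages. So $\Gamma$ has $O(\log^4n\,\log mn)$ indeterminates. Each ranges over polynomially many values. Hence
$$|\mathcal H|=2^{O(\log^4n\,\log^2mn)}.$$

**Proof of Theorem 1.1.** Take $\gamma$ transcendental over a field containing the matrices and the lines. By Theorem 4.1, $A_0+B(\Gamma)$ has a nonzero minor of the required order. Each coordinate of $\Gamma$ has degree at most $(18mn)^2$ in each indeterminate, including $\gamma$. So the minor has degree less than $|\Omega|$ in each indeterminate, and it is nonzero at some point of the grid.

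If the lines span the same space as $A_1,\dots,A_m$, then $A_0+\sum z_j\omega_j$ is a generic member of the affine space. Its rank is therefore the maximum. ∎

**Theorem 5.1.** *Let $F$ be the rationals or a fixed finite field. Let $A_0,\dots,A_m$ be alternating matrices over $F$ such that, over some extension field, the span of $A_1,\dots,A_m$ is spanned by lines. Then the rank of $A_0+\sum x_iA_i$, and a point attaining it, can be computed by uniform circuits of quasi-polynomial size and polylogarithmic depth. For finite $F$ the point lies in an extension of degree $O(\log mn)$.*

**Proof.** Over the rationals let $\Omega$ be an initial segment of the integers. The points of $\mathcal H$ then have polynomial bit length. Over a finite field, construct a large enough extension by testing all polynomials of degree $O(\log mn)$ for irreducibility in parallel.

Each point of $\mathcal H$ is given by iterated sums and products, so it is computable in NC. So is the rank at that point [20]. A binary tree of comparisons selects the best point in depth polynomial in $\log|\mathcal H|$. ∎

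In particular, take $A_0=0$ and let the $A_i$ be the lines of a parity instance. The rank is twice the size of a maximum matching [15, 18]. So this size is computable in quasi-NC for matroids represented over these fields, including the graphic and cographic matroids treated in [7].

Finally we state the consequence for orbits. Call affine forms *independent* if their linear parts are linearly independent.

**Corollary 5.1.** *Let $f_1,\dots,f_k$ be independent affine forms in $m$ variables. Over a field as in Theorem 1.1, $\mathcal H$ is a hitting set for the following polynomials:*

(i) *$\operatorname{Pf}(A+\sum f_j\omega_j)$, where $A$ is alternating of order at most $n$ and the $\omega_j$ are lines;*

(ii) *$\det(T+\sum f_jT_j)$, where $T$ has order at most $n/2$ and each $T_j$ has rank one;*

(iii) *polynomials computed by algebraic branching programs with at most $n/2$ vertices, where each edge is labelled by a constant or by some $f_j$, and no $f_j$ is used twice.*

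**Proof.** (i) By independence, the coefficient matrices of the $m$ variables span the same space as the $\omega_j$. Pad with zeros to order $n$ and apply Theorem 1.1.

(ii) The map $X\mapsto\begin{pmatrix}0&X\\-X^T&0\end{pmatrix}$ sends matrices of rank one to lines. The Pfaffian of the image is $\pm\det X$.

(iii) Let $X$ be the labelled adjacency matrix of the program. The polynomial is an entry of $(I-X)^{-1}$. Since $\det(I-X)=1$, it is a minor of $I-X$ up to sign, and (ii) applies. ∎

Case (iii) contains every invertible affine image of the iterated matrix multiplication polynomial. The hitting set is quasi-polynomial in the width and the length of the product.
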